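\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Cube-Root Threshold for Exact Convex Recovery of the Cryo-EM Gram Matrix from Common-Lines with Uniform Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The orientations of $K$ cryo-electron microscopy images can be estimated from common-lines by minimizing a convex self consistency error over their $2K\times 2K$ Gram matrix. We determine how many correct common-lines this approach needs for exact recovery, when each pair of images is independently detected correctly with probability $p$ and uniformly at random otherwise. The least unsquared deviation (LUD) relaxation fails for $p\le 1/10$. We replace its residual by the maximum of the least squares residual and a multiple of the LUD residual. For viewing directions sampled from any bounded density, the resulting semidefinite program recovers the Gram matrix exactly and stably, with high probability, once $p\ge C(\log K/K)^{1/3}$. A second program does so for $p\ge C(\log^2K/K)^{1/3}$ and every set of orientations whose Gram matrix has spectral norm at most $\alpha K$, for fixed $\alpha<1$. Conversely, for $p\le c(\log K/K)^{1/3}$, every sum of convex pairwise losses that is fixed in advance and does not depend on the choice of image coordinates fails, with high probability, to have the true Gram matrix as its unique minimizer. This holds for all orientations, even with a spectral norm constraint and even if the viewing directions are known.
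\end{abstract}

\begin{AM}
92E10, 68U10, 62F35, 90C22, 90C25
\end{AM}

\section{Introduction}

Single particle cryo-electron microscopy (cryo-EM) reconstructs a macromolecule from many noisy two-dimensional projections whose orientations are not recorded. The Fourier transforms of two projections agree along a line through the origin, and the positions of these common-lines constrain the orientations. Van Heel \cite{vanHeel} and Vainshtein and Goncharov \cite{VG} turned this fact into a method for building ab-initio models. At high noise levels, however, most detected common-lines are wrong, and the orientations have to be extracted from the few that are right.

Singer and Shkolnisky \cite{SS} combined all the common-lines in a least squares (LS) problem, which they relaxed to an eigenvector problem and to a semidefinite program (SDP) for a Gram matrix $G$. They also introduced the model used here, in which each pair among the $K$ images is detected correctly with probability $p$ and uniformly at random otherwise. Their analysis, which uses the spectrum computed in \cite{HS}, indicates that for uniform orientations approximate recovery begins at $p$ of order $K^{-1/2}$. The LS solution is not exact in the presence of outliers. Wang, Singer and Wen \cite{WSW} therefore proposed a relaxation of the least unsquared deviation (LUD) error, together with a spectral norm constraint $\|G\|\le\alpha K$ against spurious clustering. They gave an exact recovery result for the case in which all common-lines are correct, and left open the conditions for exact and stable recovery with outliers.

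More is known for related problems. In synchronization over ${\bf SO}(3)$, where full relative rotations are measured, the LUD relaxation is exact if the fraction of inliers exceeds about $0.49$ \cite{WS}, and iterative non-convex methods tolerate a vanishing fraction \cite{CEMP,ReSync,LongSync}. In point-set registration, convex relaxations of LUD fail at a constant fraction of outliers \cite{OKY}. Convex programs can correct almost all entries of a low-rank matrix when the errors are additive and symmetric \cite{Ganesh,dOrsi}, but a false common-line is not a symmetric perturbation of the true one. For planted linear regression, Compton and Schramm \cite{CS} proved a barrier that applies to all convex losses.

In this paper we ask which convex self consistency error is best, and how low a detection rate it can tolerate. In the model of \cite{SS} the answer is a cube root. The following statements hold with probability tending to one as $K\to\infty$.
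\begin{enumerate}
\item If the viewing directions are sampled from a bounded density, a single SDP recovers the Gram matrix exactly for $p\ge C(\log K/K)^{1/3}$. Its loss is the maximum of the LS residual and $\kappa=(\log K/K)^{1/6}$ times the LUD residual. If the correct lines are perturbed by angles of at most $\epsilon\le\kappa$, the mean error is $O(\epsilon)$, independently of $p$ (Theorem \ref{thm:upper} and Corollary \ref{cor}).
\item A second SDP has such guarantees for $p\ge C(\log^2K/K)^{1/3}$ and every set of orientations whose Gram matrix has norm at most $\alpha K$, for a given $\alpha<1$. The viewing directions may, for example, form three arbitrarily tight clusters. Neither program uses a spectral norm constraint.
\item For $p\le c(\log K/K)^{1/3}$, any given sum of convex pairwise losses that is independent of the choice of image coordinates fails to have the true Gram matrix as its unique minimizer (Theorem \ref{thm:lower}). The losses may depend on $K$, on $p$, on the pair and on the true viewing directions. Tightening the convex feasible set does not help, provided it remains invariant under in-plane rotations.
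\end{enumerate}

The exponent comes from two competing requirements. The outliers exert a random force of order $\sqrt{K\log K}$ on some image. To hold that image exactly in place, its $pK$ inliers need a kink in the loss whose slope $\kappa$ satisfies $\kappa pK\gtrsim\sqrt{K\log K}$. On the other hand, a convex loss with such a kink makes the outliers pull $G$ into the interior of the feasible set with relative strength $\kappa^2$, and the inliers resist this only if $p\gtrsim\kappa^2$. Together these give $p^3\gtrsim\log K/K$.

Section \ref{sec:model} describes the model, and Section \ref{sec:loss} defines the two losses. Exact and stable recovery is proved in Section \ref{sec:upper}, and the lower bound in Section \ref{sec:lower}. Section \ref{sec:disc} discusses the scope of the results.

\section{The detection model and the Gram matrix}
\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $Q_a$ for the planar rotation by the angle $a$, and $J=Q_{\pi/2}$. The orientations are fixed matrices $R_i=(U_i\ \ v_i)\in{\bf SO}(3)$, $i=1,\dots,K$, where $U_i$ is $3\times2$ and $v_i$ is the viewing direction. For each pair we fix a unit vector $\ell_{ij}=\ell_{ji}$ orthogonal to $v_i$ and $v_j$. The true common-line in image $i$ is $\bar c_{ij}=U_i^T\ell_{ij}$. Independently for all $i<j$, the detected lines are
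\begin{equation}\label{eq:model}
(\vec c_{ij},\vec c_{ji})=\begin{cases}(\bar c_{ij},\bar c_{ji})&\text{with probability }p\quad\text{(an inlier)},\\
\text{uniform on }S^1\times S^1&\text{with probability }1-p\quad\text{(an outlier)}.\end{cases}
\end{equation}

Let $R=(U_1\ \cdots\ U_K)$. The Gram matrix $G^*=R^TR$ has $2\times2$ blocks $G^*_{ij}=U_i^TU_j$, and it determines the orientations up to a global rotation and handedness. It belongs to
\[
\cG=\{G\in\RR^{2K\times2K}:\ G\succcurlyeq0,\ G_{ii}=I_2\text{ for all }i\}.
\]
Since $RR^T=KI_3-\sum_iv_iv_i^T$, the spectral norm condition of \cite{WSW} can be written as
\begin{equation}\label{eq:spread}
\|G^*\|\le\alpha K\quad\Longleftrightarrow\quad\sum_iv_iv_i^T\succcurlyeq\delta KI_3,\qquad\delta=1-\alpha .
\end{equation}

We express each block of $G\in\cG$ in the frames $O_{ij}=(\vec c_{ij}\ \ J\vec c_{ij})\in{\bf SO}(2)$ of the detected lines:
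\[
Z_{ij}=Z_{ij}(G)=O_{ij}^TG_{ij}O_{ji}\ \in\ \cB=\{Z\in\RR^{2\times2}:\|Z\|\le1\}.
\]
A function of $(G_{ij},\vec c_{ij},\vec c_{ji})$ is unchanged by rotating the coordinate axes of the two images if and only if it is a function of $Z_{ij}$. These are the losses we consider. The entries of $Z$ are denoted $Z^{11},\dots,Z^{22}$.

Put $Z^*_{ij}=Z_{ij}(G^*)$, $t_{ij}=v_i\cdot v_j$ and $D_t=\operatorname{diag}(1,t)$. For an inlier, $U_iO_{ij}=(\ell_{ij}\ \ v_i\times\ell_{ij})$, and therefore $Z_{ij}^*=D_{t_{ij}}$. For an outlier, $Z^*_{ij}$ is uniform on $\cT_{t_{ij}}$, where
\[
\cT_t=\{Q_aD_tQ_b:\ a,b\in[0,2\pi)\}
\]
and ``uniform'' means that $a$ and $b$ are independent and uniform.

\section{Convex losses between LS and LUD}
\label{sec:loss}

The LS and LUD relaxations in \cite{SS,WSW} have the form
\begin{equation}\label{eq:program}
\min_{G\in\cG}\ F(G)=\sum_{i\ne j}\phi(Z_{ij}(G)),
\end{equation}
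with $\phi=s$ and $\phi=r$, respectively, where
\[
s(Z)=1-Z^{11},\qquad r(Z)=\sqrt{(1-Z^{11})^2+(Z^{21})^2}.
\]
Indeed, $s(Z_{ij})=1-\vec c_{ij}^{\,T}G_{ij}\vec c_{ji}$ and $r(Z_{ij})=\|\vec c_{ij}-G_{ij}\vec c_{ji}\|$. On $\cB$ we have $0\le s\le r\le\sqrt{2s}$.

Neither relaxation is exact at low detection rates. If image $i$ belongs to an outlier pair, the derivative of the LS objective at $G^*$ under an in-plane rotation of that image is almost surely non-zero. For LUD, a uniform $u\in S^1$ satisfies $\E\|u-z\|=\sum_{k\ge0}\binom{1/2}{k}^2\|z\|^{2k}\ge1+\|z\|^2/4$ when $\|z\|\le1$. An outlier has $\E\|G^*_{ij}\vec c_{ji}\|^2\ge1/2$, so $\E\,r(Z^*_{ij})\ge9/8$, whereas $r(0)=1$. By Hoeffding's inequality, for $p\le1/10$ the identity matrix has a smaller LUD cost than $G^*$ with probability tending to one. The spectral norm constraint does not exclude the identity.

For $0<\kappa<1$, our first loss is
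\begin{equation}\label{eq:phi1}
\phi_1=\max\{s,\kappa r\}=s+h_1,\qquad h_1=(\kappa r-s)_+ .
\end{equation}
It becomes LS at $\kappa=0$ and LUD at $\kappa=1$. It leaves small deviations unsquared and squares large ones. This is the shape of the reverse Huber function, which Owen \cite{Owen} used as a penalty on regression coefficients.

The second loss is designed for data sets with many nearly parallel views. Given $\alpha$, let $\vartheta=1-\delta/4$ and define $\phi_2=s+h_2$, where $h_2=\psi/2$ and
\begin{equation}\label{eq:phi2}
\psi(Z)=\min_{0\le w\le1,\ |y|\le\vartheta w}\Big\{\kappa^2(1-w)+\big(\|Z-\operatorname{diag}(w,y)\|-(1-w)\big)_+\Big\}.
\end{equation}
The variable $w$ is the share of $Z$ that is explained by a correct common-line between well separated views. The epigraphs of $\phi_1$ and $\phi_2$ are projections of sets defined by linear matrix inequalities of constant size. Thus (\ref{eq:program}) is an SDP in both cases.

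\section{Exact and stable recovery}
\label{sec:upper}

In this section we assume (\ref{eq:spread}) with $\alpha<1$. The letters $C,c$ denote positive constants that depend only on $\alpha$, and $\kappa$ is smaller than a suitable such constant. Let $\cE$ be the set of ordered inlier pairs. We call a pair \emph{transversal} if $|t_{ij}|\le\vartheta$, and we write $\cE'$ for the set of transversal pairs in $\cE$. We show that moving away from $G^*$ costs more on the inliers than it can gain on the outliers.

\subsection{Decomposing a feasible matrix}
As in \cite{WS}, we split $\Delta=G-G^*$ along the range of $G^*$. Let $P$ be the orthogonal projection onto that range, and let
\[
T=(I-P)G(I-P)\succcurlyeq0,\qquad\tau_i=\tr T_{ii}.
\]

\begin{lemma}\label{lem:decomp}
For $G\in\cG$ there are $\omega_1,\dots,\omega_K\in\RR^3$ with $\sum_i\omega_i=0$ such that
\begin{equation}\label{eq:X}
\Delta=R^TX+X^TR+T,\qquad X=(X_1\ \cdots\ X_K),\quad X_i=\Omega_iU_i-\tfrac12U_iT_{ii},
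\end{equation}
where $\Omega_i$ is the matrix of $x\mapsto\omega_i\times x$. Consequently,
\begin{equation}\label{eq:blocks}
\Delta_{ij}=U_i^T(\Omega_j-\Omega_i)U_j+\Gamma_{ij},\qquad\|\Gamma_{ij}\|\le\tau_i+\tau_j .
\end{equation}
\end{lemma}

\begin{proof}
Choose $X$ with $R^TX=P\Delta-\frac12P\Delta P$. Then $\Delta=R^TX+X^TR+T$. The equation $\Delta_{ii}=0$ says that $U_i^T(X_i+\frac12U_iT_{ii})$ is skew-symmetric. The map $\Omega\mapsto\Omega U_i$ is injective on skew-symmetric matrices, so it is onto the three-dimensional space $\{A:U_i^TA\text{ is skew-symmetric}\}$. This gives $\Omega_i$. Subtracting their mean from all the $\Omega_i$ does not change $R^TX+X^TR$. Finally, $\Gamma_{ij}=T_{ij}-\frac12(T_{ii}G^*_{ij}+G^*_{ij}T_{jj})$, and $\|T_{ij}\|\le\sqrt{\tau_i\tau_j}$.
\end{proof}

We measure the size of $\Delta$ by
\[
\tau=\sum_i\tau_i,\qquad\omega=\sum_i\|\omega_i\|,\qquad n_i=\tau_i+\kappa\|\omega_i\|,\qquad n=\sum_in_i=\tau+\kappa\omega .
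\]
It follows from (\ref{eq:blocks}) that
\begin{equation}\label{eq:Dn}
\|\Delta_{ij}\|\le(n_i+n_j)/\kappa .
\end{equation}
Let $z_{ij}\in\RR^{2K}$ have $\bar c_{ij}$ in block $i$, $-\bar c_{ji}$ in block $j$, and zeros elsewhere. Since $Rz_{ij}=0$,
\begin{equation}\label{eq:z}
1-\bar c_{ij}^{\,T}G_{ij}\bar c_{ji}=\tfrac12z_{ij}^TGz_{ij}=\tfrac12z_{ij}^TTz_{ij}\le\tau_i+\tau_j .
\end{equation}

\subsection{The inliers}
The squared deviations of the inliers control $\tau$, and their unsquared deviations control $\omega$.

\begin{lemma}\label{lem:gap}
If $pK\ge C\log K$, then with probability at least $1-K^{-3}$, every $G\in\cG$ satisfies $\sum_{\cE}s(Z_{ij})\ge\frac12\delta pK\tau$.
\end{lemma}

\begin{proof}
Let $x=(x_i)\in\RR^{2K}$ satisfy $Rx=0$, and put $y_i=(U_ix_i)\times v_i$. Then $\|y_i\|=\|x_i\|$ and $\sum_iv_i\times y_i=Rx=0$. Thus $S=\sum_iy_iv_i^T$ is symmetric, and $\tr(S^2)\ge0$; this use of symmetry is familiar from Procrustes problems \cite{Tu}. Since $v_i\times v_j$ is a multiple of $\ell_{ij}$ of length at most one,
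\begin{align*}
\sum_{i<j}(z_{ij}^Tx)^2&\ge\sum_{i<j}\big((v_i\times v_j)\cdot(U_ix_i-U_jx_j)\big)^2=\frac12\sum_{i,j}(v_j\cdot y_i+v_i\cdot y_j)^2\\
&=\sum_{i,j}(v_j\cdot y_i)^2+\tr(S^2)\ \ge\ \delta K\|x\|^2 .
\end{align*}
Hence $L=\sum_{(i,j)\in\cE,\,i<j}z_{ij}z_{ij}^T$ satisfies $LP=0$ and $\E L\succcurlyeq\delta pK(I-P)$. It is a sum of independent positive semidefinite matrices of norm at most $2$. By the matrix Chernoff inequality \cite{Tropp}, $L\succcurlyeq\frac12\delta pK(I-P)$ except with probability $2Ke^{-\delta pK/16}$. By (\ref{eq:z}), $\sum_{\cE}s(Z_{ij})=\langle L,T\rangle$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:l1}
If $p^2K\ge C\log K$, then with probability at least $1-K^{-3}$, each image has at most $2pK$ inlier neighbors, and every $G\in\cG$ satisfies
\[
\sum_{\cE'}|Z_{ij}^{21}|\ge cpK\omega-4pK\tau .
\]
\end{lemma}

\begin{proof}
Call $k$ a witness for $i\neq j$ if $(v_k\cdot\ell_{ij})^2\ge\delta/2$ and $(i,k),(j,k)\in\cE$. By (\ref{eq:spread}), at least $\delta K/2$ indices meet the first condition. That condition implies $|t_{ik}|,|t_{jk}|\le\sqrt{1-\delta/2}\le\vartheta$, so a witness has $(i,k),(j,k)\in\cE'$. By Chernoff's bound, the following hold with the stated probability: each pair has at least $\delta p^2K/4$ witnesses, each pair has at most $2p^2K$ common inlier neighbors, and each image has at most $2pK$ inlier neighbors.

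Let $e_{ij}=|v_i\cdot(\omega_j-\omega_i)|$. If $(i,j)\in\cE'$ and $k$ is a witness, then $|\det(v_i,v_j,v_k)|\ge\sqrt{\delta/4}\sqrt{\delta/2}$. Testing $\omega_j-\omega_i$ against these three vectors gives
\[
\|\omega_i-\omega_j\|\le C(e_{ij}+e_{ji}+e_{ki}+e_{kj}).
\]
We average over the witnesses and sum over $\cE'$. A given $(k,i)$ occurs for at most $2p^2K$ values of $j$, so $\sum_{\cE'}\|\omega_i-\omega_j\|\le C\sum_{\cE'}e_{ij}$. Next, for arbitrary $i\ne j$, we average $\|\omega_i-\omega_j\|\le\|\omega_i-\omega_k\|+\|\omega_k-\omega_j\|$ over the witnesses. Now $(i,k)$ occurs for at most $2pK$ values of $j$. Using $\sum_j\omega_j=0$, we obtain
\[
K\omega\le\sum_{i,j}\|\omega_i-\omega_j\|\le\frac Cp\sum_{\cE'}\|\omega_i-\omega_j\|\le\frac{C}{p}\sum_{\cE'}e_{ij}.
\]
For an inlier, $Z^{21}_{ij}=(J\bar c_{ij})^T\Delta_{ij}\bar c_{ji}$. The first term of (\ref{eq:blocks}) contributes
\[
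(v_i\times\ell_{ij})\cdot\big((\omega_j-\omega_i)\times\ell_{ij}\big)=v_i\cdot(\omega_j-\omega_i).
\]
Thus $|Z_{ij}^{21}|\ge e_{ij}-\tau_i-\tau_j$, and summing over $\cE'$ completes the proof.
\end{proof}

\subsection{Properties of the two losses}
Let $h$ be $h_1$ or $h_2$. It is convex and $2$-Lipschitz on $\RR^{2\times2}$, and $0\le h\le\kappa^2$ on $\cB$. The upper bound follows from $r\le\sqrt{2s}$ for $h_1$, and from the choice $w=0$ for $h_2$. Suppose that $Z\in\cB$ and that $Z-\kappa V$ is within distance $\kappa^2/2$ of $\cB$. Then $h(Z-\kappa V)\le2\kappa^2$, and convexity gives
\begin{equation}\label{eq:tangent}
h(Z+xV)-h(Z)\ge\frac x\kappa\big(h(Z)-h(Z-\kappa V)\big)\ge-2\kappa x\qquad(x\ge0).
\end{equation}
We apply this twice, using $\|e^A-I-A\|\le\|A\|^2/2$ for skew-symmetric $A$. Taking $V=\pm JZ$ and $V=\pm ZJ$ bounds the derivatives of $h$ along rotations, so
\begin{equation}\label{eq:rot}
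|h(Q_aZQ_b)-h(Z)|\le2\kappa(|a|+|b|)\qquad(Z\in\cB).
\end{equation}
Taking $Z=Z_{ij}^*$ and $V=O_{ij}^TU_i^T\Omega U_jO_{ji}$, with $\Omega$ skew-symmetric of norm one, and using (\ref{eq:blocks}), we get for every pair
\begin{equation}\label{eq:crude}
h(Z_{ij})-h(Z_{ij}^*)\ge-2(n_i+n_j).
\end{equation}
The next lemma improves (\ref{eq:crude}) for most outliers. Define
\begin{equation}\label{eq:beta}
\beta_1=\max_i\frac1K\sum_{j\ne i}\frac1{\max\{\|v_i\times v_j\|,\kappa\}},\qquad\beta_2=\log\frac1\kappa .
\end{equation}

\begin{lemma}\label{lem:loss}
Let $m\in\{1,2\}$ and $h=h_m$.

{\rm(a)} $h(Z)\ge\frac12(\kappa|Z^{21}|-s(Z))$ on $\cB$, and $h(D_t)=0$ for $|t|\le\vartheta$.

{\rm(b)} $h(Z)-h(D_t)\ge-C\kappa^2\|Z-D_t\|$ for all $Z\in\cB$ and $|t|\le1$.

{\rm(c)} For each outlier there is $\pi_{ij}=\pi_{ji}\in[0,1]$, a function of $(\vec c_{ij},\vec c_{ji})$, such that
\[
h(Z_{ij})-h(Z^*_{ij})\ge-2\pi_{ij}(n_i+n_j)\quad\text{for all }G\in\cG .
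\]
With $\pi_{ij}=0$ for inliers, $\sum_{j\neq i}\E\pi_{ij}\le C\beta_m\kappa^2K$ for every $i$.
\end{lemma}

\begin{proof}
For $h_1$, parts (a) and (b) follow from $r\ge|Z^{21}|$ and $h_1\ge0=h_1(D_t)$. For (c), let $x=U_i\vec c_{ij}$ and $y=U_j\vec c_{ji}$, so that $2s(Z^*_{ij})=\|x-y\|^2$. Let $\pi_{ij}$ be the indicator of $\|x-y\|<2\kappa$. If $\pi_{ij}=0$, then $h_1(Z_{ij}^*)=0$ because $r\le\sqrt{2s}$, and otherwise we use (\ref{eq:crude}). The event $\pi_{ij}=1$ requires $|x\cdot v_j|<2\kappa$, which has probability at most $\min\{1,2\kappa/\|v_i\times v_j\|\}$. Given $x$, it also confines $y$ to an arc of probability at most $\kappa$. This proves (c).

We turn to $h_2=\psi/2$, and write $g=1-w$. The first column of $Z-\operatorname{diag}(w,y)$ is $(g-s,Z^{21})^T$. Hence the expression minimized in (\ref{eq:phi2}) is at least
\[
\sqrt{g^2+(Z^{21})^2}-(1-\kappa^2)g-s\ \ge\ \sqrt{1-(1-\kappa^2)^2}\,|Z^{21}|-s\ \ge\ \kappa|Z^{21}|-s,
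\]
by the Cauchy-Schwarz inequality. The choice $(w,y)=(1,t)$ completes (a), and gives (b) for $|t|\le\vartheta$. Using the entry $Z^{22}$ and $\kappa^2\le1-\vartheta$, the same expression is at least
\[
\kappa^2g+\big(|Z^{22}|-\vartheta-(1-\vartheta)g\big)_+\ \ge\ \kappa^2\,\frac{|Z^{22}|-\vartheta}{1-\vartheta}.
\]
For $Z=D_t$ with $|t|>\vartheta$, this bound is attained at $g=(|t|-\vartheta)/(1-\vartheta)$ and $y=\vartheta w\operatorname{sign}t$. This proves (b).

For an outlier, $u=O_{ij}^T\bar c_{ij}=(\cos a,\sin a)^T$ and $u'=O_{ji}^T\bar c_{ji}=(\cos b,\sin b)^T$ are independent and uniform. Put
\[
d=(1-\vartheta)(1-\cos a\cos b),\qquad\pi_{ij}=\min\{1,\kappa^2/d\}.
\]
If $\pi_{ij}=1$ we use (\ref{eq:crude}), so assume $\pi_{ij}<1$. Since $|\sin a\sin b|\le1-\cos a\cos b$, we have $u^T\operatorname{diag}(w,y)u'\le w(1-d)$. By (\ref{eq:z}), $u^TZ_{ij}u'\ge1-\tau_i-\tau_j$. Therefore
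\[
\psi(Z_{ij})\ge\min_w\big\{\kappa^2(1-w)+\pi_{ij}(wd-\tau_i-\tau_j)\big\}=\kappa^2-\pi_{ij}(\tau_i+\tau_j),
\]
while $\psi(Z^*_{ij})\le\kappa^2$. Finally, $1-\cos a\cos b=\sin^2\frac{a-b}2+\sin^2\frac{a+b}2$, and the two terms are independent. It follows that $\PP(1-\cos a\cos b\le x)\le x$. Thus $\PP(\pi_{ij}>x)\le C\kappa^2/x$, and $\E\pi_{ij}\le C\kappa^2\log(1/\kappa)$.
\end{proof}

\subsection{The recovery theorem}
We now combine these estimates.

\begin{theorem}\label{thm:upper}
For every $\alpha\in[\frac23,1)$ there are $C,c>0$ with the following property. Let $\|G^*\|\le\alpha K$, $0<\kappa\le c$ and $m\in\{1,2\}$, and suppose that the common-lines follow (\ref{eq:model}) with
\begin{equation}\label{eq:cond}
p\ge C\Big(\beta_m\kappa^2+\frac1\kappa\sqrt{\frac{\log K}K}\Big).
\end{equation}
Then with probability at least $1-1/K$, the program (\ref{eq:program}) with $\phi=\phi_m$ has both of the following properties.

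{\rm(a)} Its unique minimizer is $G^*$.

{\rm(b)} Let the inlier lines be rotated by angles of at most $\epsilon\le\kappa$, and then let the lines of at most $c\kappa pK$ pairs per image be replaced by arbitrary unit vectors. These changes may depend on all the data. Every minimizer $\hat G$ for the modified data satisfies
\[
\frac1{K^2}\sum_{i,j}\|\hat G_{ij}-G^*_{ij}\|\le C\epsilon .
\]
\end{theorem}

\begin{proof}
Part (a) is the case of (b) with no changes. Condition (\ref{eq:cond}) implies the hypotheses of Lemmas \ref{lem:gap} and \ref{lem:l1}, and we assume their conclusions. For $G\in\cG$ we bound $F(G)-F(G^*)$ from below, where $F$ uses the modified data. The matrices $Z_{ij}$ continue to refer to the original data.

\emph{Inliers.} Write $G=Y^TY$, where the blocks $Y_i$ have orthonormal columns. Then $\sqrt{2s(Z_{ij})}=\|Y_i\vec c_{ij}-Y_j\vec c_{ji}\|$, and rotating the lines changes this by at most $2\epsilon$. The new value of $s$ is therefore at least $\frac34s(Z_{ij})-6\epsilon^2$ at $G$, and at most $2\epsilon^2$ at $G^*$. By (\ref{eq:rot}), an inlier contributes at least
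\[
\tfrac34s(Z_{ij})+h(Z_{ij})-h(D_{t_{ij}})-16\kappa\epsilon .
\]
We apply Lemma \ref{lem:loss}(a) on $\cE'$, and Lemma \ref{lem:loss}(b) with (\ref{eq:Dn}) on $\cE\setminus\cE'$. The total is at least
\[
\frac14\sum_\cE s(Z_{ij})+\frac\kappa2\sum_{\cE'}|Z_{ij}^{21}|-C\kappa pKn-32\kappa\epsilon pK^2\ \ge\ c_1pKn-32\kappa\epsilon pK^2,
\]
where the inequality uses Lemmas \ref{lem:gap} and \ref{lem:l1} and the smallness of $\kappa$. Here $c_1>0$ depends only on $\alpha$.

\emph{Outliers.} Let $N$ be the symmetric matrix with $N_{ij}=\vec c_{ij}\vec c_{ji}^{\,T}$ for outliers and zero blocks elsewhere. Its blocks above the diagonal are independent, centered and of norm at most one. By the matrix Bernstein inequality \cite{Tropp} and Hoeffding's inequality, with probability at least $1-K^{-3}$ we have, for all $j$,
\[
\|N\|+\Big\|\sum_iU_iN_{ij}\Big\|\le C\sqrt{K\log K},\qquad\sum_{i\neq j}\pi_{ij}\le C\beta_m\kappa^2K+C\sqrt{K\log K}.
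\]
By (\ref{eq:X}), the terms $s$ contribute
\[
-\langle N,\Delta\rangle=-\langle N,T\rangle-2\langle RN,X\rangle\ge-C\sqrt{K\log K}\,(\tau+\omega)\ge-C\kappa^{-1}\sqrt{K\log K}\;n .
\]
By Lemma \ref{lem:loss}(c), the terms $h$ contribute at least $-4n\max_j\sum_i\pi_{ij}$. If the constant in (\ref{eq:cond}) is large enough, the outliers contribute at least $-\frac14c_1pKn$ in total.

\emph{Replaced pairs.} The loss is $3$-Lipschitz in $G_{ij}$ for any detected lines. Replacing the lines of a pair changes its contribution by at most $6\|\Delta_{ij}\|$. By (\ref{eq:Dn}), all the replacements cost at most $\frac14c_1pKn$ when $c$ is small.

Altogether,
\[
F(G)-F(G^*)\ge\tfrac12c_1pKn-32\kappa\epsilon pK^2\qquad\text{for all }G\in\cG .
\]
A minimizer therefore has $n\le C\kappa\epsilon K$, and (\ref{eq:Dn}) gives $\sum_{i,j}\|\Delta_{ij}\|\le2Kn/\kappa\le C\epsilon K^2$.
\end{proof}

\begin{corollary}\label{cor}
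In the model (\ref{eq:model}), conclusions {\rm(a)} and {\rm(b)} of Theorem \ref{thm:upper} hold with probability tending to one as $K\to\infty$ in each of the following cases.

{\rm(i)} The $v_i$ are independent samples from a density bounded by $D$ with respect to the uniform distribution on $S^2$, the loss is $\phi_1$ with $\kappa=(\log K/K)^{1/6}$, and $p\ge C(\log K/K)^{1/3}$. The constants depend only on $D$.

{\rm(ii)} The orientations are arbitrary subject to $\|G^*\|\le\alpha K$ with $\alpha<1$ fixed, the loss is $\phi_2$ with $\kappa=(K\log K)^{-1/6}$, and $p\ge C(\log^2K/K)^{1/3}$. The constants depend only on $\alpha$.
\end{corollary}

\begin{proof}
In (i), for a unit vector $u$ the variable $|u\cdot v_j|$ has density at most $D$ on $[0,1]$. Hence $\E(u\cdot v_j)^2\ge1/(3D^2)$ and $\E\|u\times v_j\|^{-1}\le\pi D/2$. The summands in $\beta_1$ are at most $K^{1/6}$. By Hoeffding's inequality, with probability tending to one, (\ref{eq:spread}) holds with $\delta=1/(4D^2)$, and $\beta_1\le2D$. In (ii), $\beta_2\le\log K$. In both cases (\ref{eq:cond}) follows.
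\end{proof}

\section{A lower bound for all convex losses}
\label{sec:lower}

In this section the orientations are arbitrary and all constants are absolute. We consider
\begin{equation}\label{eq:general}
F(G)=\sum_{i<j}\phi_{ij}(Z_{ij}(G)),
\end{equation}
where the $\phi_{ij}:\cB\to\RR$ are non-random continuous convex functions. No bound on their size or slope is assumed. Since $Z_{ji}=Z_{ij}^T$, this class includes (\ref{eq:program}) and its weighted versions. We show that some image can be moved without increasing $F$.

\subsection{Two lemmas}
Let $h:\cB\to[0,\infty)$ be convex and continuous, with $h(0)=0$. Then $u\mapsto h(uZ)$ is non-decreasing on $[0,1]$, and we denote its left derivative at $u=1$ by $\dot h(Z)\in[0,\infty]$. The mean of $\dot h$ on $\cT_t$ is the average pull of an outlier towards the origin. The first lemma shows that this mean controls the \emph{maximum} of $h$. Its proof uses the fact that a detection consists of two angles, and this is the source of the exponent $1/3$.

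\begin{lemma}\label{lem:sup}
Let $h$ be as above, $|t|\le1$, $0<q<1$, and let $Y$ be uniform on $\cT_t$. Then
\[
\min\Big\{\max_{Z\in\cT_t}h((1-q)Z),\ q^2\Big\}\le C\,\E\min\{\dot h(Y),q\}.
\]
\end{lemma}

\begin{proof}
We first prove the following claim. If $g:\cB\to[0,\infty)$ is convex, $g(0)=0$, and $u\mapsto g(uZ)$ is $\rho(Z)$-Lipschitz on $[0,1]$ for each $Z\in\cT_t$, with $\rho$ bounded and measurable, then
\begin{equation}\label{eq:sob}
\sup_{\cT_t}g\le C\,\E\rho(Y).
\end{equation}
Fix $0<u<u'<1$. Let $H$ be a mollification of $g$, so that $H$ is smooth, convex and non-negative near $u'\cB$. Put $W=uQ_aD_tQ_b$ and $f(a,b)=H(W)$. With $a,b$ uniform, let $\mu=\E\langle\nabla H(W),W\rangle$. Differentiating, we find
\begin{gather*}
f_a=\langle\nabla H,JW\rangle,\qquad f_{aa}=\nabla^2H[JW,JW]-\langle\nabla H,W\rangle,\\
f_{ab}=\nabla^2H[JW,WJ]+\langle\nabla H,JWJ\rangle,
\end{gather*}
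and similarly for $f_b$ and $f_{bb}$. By periodicity, $\E\nabla^2H[JW,JW]=\E\nabla^2H[WJ,WJ]=\mu$. Since $\nabla^2H\succcurlyeq0$, it follows that $\E|\nabla^2H[JW,WJ]|\le\mu$. If $V$ is one of $JW$, $WJ$, $JWJ$, then $V$ and $-V$ are distributed as $W$, and convexity gives
\[
|\langle\nabla H(W),V\rangle|\le\langle\nabla H(W),W\rangle+H(V)+H(-V).
\]
Thus $\E|f_a|$, $\E|f_b|$ and $\E|f_{ab}|$ are at most $2\mu+2\E f$. A smooth $2\pi$-periodic function $k$ satisfies $\max k\le\E k+2\pi\E|k'|$. Applying this in each variable, we obtain
\[
\max f\le\E f+2\pi\E|f_a|+2\pi\E|f_b|+4\pi^2\E|f_{ab}|\le C(\mu+\E f).
\]
By convexity, $\mu\le u\,\E[H(u'Y)-H(uY)]/(u'-u)$. As the mollification is removed, $H\to g$ uniformly on $u'\cB$, and the limits of this bound and of $\E f$ are at most $\E\rho(Y)$. Letting $u\to1$ proves (\ref{eq:sob}).

We apply the claim to
\[
g(Z)=\inf_{w\ge1}\{w\,h(Z/w)+q(w-1)\}.
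\]
The expression in braces is jointly convex in $(Z,w)$. So $g$ is convex, and $0\le g\le h$. Let $\gamma=\sup_{\cT_t}g$ and $Z\in\cT_t$. The function $u\mapsto g(uZ)$ is an infimum of $\dot h(Z)$-Lipschitz functions. Replacing $w$ by $w/u$ shows that $u(g(Z)+q)\le g(uZ)+q$, so $g(Z)-g(uZ)\le(1-u)(\gamma+q)$. By convexity the function is therefore also $(\gamma+q)$-Lipschitz. Now (\ref{eq:sob}) gives
\[
\gamma\le C\,\E\min\{\dot h(Y),\gamma+q\}\le C\,\frac{\gamma+q}q\,\E\min\{\dot h(Y),q\},
\]
and hence $\min\{\gamma,q\}\le2C\,\E\min\{\dot h(Y),q\}$. Finally, the cases $1/w\ge1-q$ and $1/w<1-q$ show that $g(Z)\ge\min\{h((1-q)Z),q^2\}$.
\end{proof}

The second lemma combines the standard fourth moment and change of measure arguments.

\begin{lemma}\label{lem:tail}
For every $\gamma>0$ there is $c_\gamma>0$ with the following property. Let $S$ be a sum of at most $K$ independent centered variables $X_j$ with $|X_j|\le m_j$ and $\E X_j^2\ge\gamma m_j^2$. Then

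{\rm(a)} $\PP\big(S\le-c_\gamma(\sum_jm_j^2)^{1/2}\big)\ge c_\gamma$;

{\rm(b)} $\PP\big(S\le-\gamma\theta\sum_jm_j\big)\ge c_\gamma e^{-K\theta^2}$ for $0\le\theta\le\frac12$.
\end{lemma}

\begin{proof}
We discard the terms with $m_j=0$, and we may assume that some remain. With $v=\E S^2\ge\gamma\sum_j m_j^2$, we have $\E S^4\le(3+1/\gamma)v^2$. By H\"older's inequality, the negative part of $S$ has mean $\frac12\E|S|\ge\frac12\sqrt{v/(3+1/\gamma)}$. The Paley-Zygmund inequality for this negative part gives (a).

For (b), change the measure by the density $\varrho=\prod_j(1-\theta X_j/m_j)$. The $X_j$ remain independent. Their means are now at most $-\gamma\theta m_j$, their variances are at least $\gamma m_j^2/2$, and they are within $2m_j$ of their means. By (a), the event $A$ in (b) has new probability bounded below in terms of $\gamma$. The square of this probability is $(\E\varrho1_A)^2\le\PP(A)\,\E\varrho^2\le\PP(A)e^{K\theta^2}$.
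\end{proof}

\subsection{Moving a single image}
For $0\le u\le1$, let $G^i(u,a)$ be the symmetric matrix obtained from $G^*$ by replacing $G^*_{ij}$ with $uQ_aG^*_{ij}$ for all $j\ne i$. It is a convex combination of $G^i(1,a)$ and $G^i(1,a+\pi)$, so it belongs to
\[
\mathcal C=\operatorname{conv}\big\{QG^*Q^T:\ Q=\operatorname{diag}(Q_{a_1},\dots,Q_{a_K})\big\}\subset\cG .
\]
This is the convex hull of the Gram matrices of all orientations that have the true viewing directions. If $u<1$, then $G^i(u,a)\ne G^*$. Let $A_i$ be the event that $F(G^i(u,a))\le F(G^*)$ for some $u<1$ and some $a$. It depends only on the pairs that contain $i$.

\begin{lemma}\label{lem:vertex}
There are $c_0,K_0>0$ such that $\PP(A_i)\ge K^{-1/2}$ whenever $K\ge K_0$ and $p\le c_0(\log K/K)^{1/3}$.
\end{lemma}

\begin{proof}
Put $q=c_0(\log K/K)^{1/3}\ge p$. The constant $c_0$ is chosen at the end, and $C_1,\dots,C_4$ do not depend on it. For $j\ne i$, write the loss of the pair $\{i,j\}$ as a function $\phi_j$ of $Z_{ij}$. Up to a term that does not depend on $(u,a)$, the value $F(G^i(u,a))$ equals
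\[
\Phi(u,a)=\sum_j\phi_j(uQ_aZ_j).
\]
Here $Z_j=D_j:=D_{t_{ij}}$ if $I_j=1$ and $Z_j=Y_j$ if $I_j=0$. The variables $I_j\sim\text{Bernoulli}(p)$ and $Y_j$, uniform on $\cT_{t_{ij}}$, are all independent.

Using a subgradient at $0$, we write $\phi_j=\phi_j(0)-\Lambda_j+h_j$, where $\Lambda_j$ is linear and $h_j\ge0$ is convex with $h_j(0)=0$. Let $M_j^2=\E\Lambda_j(Y_j)^2$. The function $\Lambda_j(Q_aD_jQ_b)$ is a linear combination of the four products of $\cos a,\sin a$ with $\cos b,\sin b$. Hence $\E\Lambda_j(Y_j)=0$, and $|\Lambda_j|\le2M_j$ on $\cT_{t_{ij}}$. If all $M_j$ vanish, then $\Phi(0,0)\le\Phi(1,0)$ and $A_i$ holds. Otherwise we rescale so that $\sum_jM_j=1$, and we put
\[
\sigma^2=\sum_jM_j^2,\qquad\Lambda=\sum_j\Lambda_j(Z_j).
\]
Then $|\E\Lambda|\le2q$ and $\operatorname{Var}\Lambda\le4\sigma^2$. Differentiating $\Phi(u,0)$ at $u=1$ shows that $A_i$ holds whenever
\begin{equation}\label{eq:shrink}
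\sum_j\dot h_j(Z_j)>\Lambda .
\end{equation}

\emph{Case 1: $\sigma\ge C_1q$.} The centered summands of $\Lambda$ are bounded by $4M_j$ and have variance at least $M_j^2/2$. If $C_1$ is large, Lemma \ref{lem:tail}(a) gives $\Lambda<0$, and hence (\ref{eq:shrink}), with probability at least $c$.

\emph{Case 2: $\sigma<C_1q$ and $\sum_j\E\min\{\dot h_j(Y_j),q\}\ge C_2q$.} The left side of (\ref{eq:shrink}) is at least $S=\sum_j(1-I_j)\min\{\dot h_j(Y_j),q\}$. We have $\E S\ge C_2q/2$ and $\operatorname{Var}S\le q\,\E S$. If $C_2$ is large, Chebyshev's inequality gives $S>C_2q/4>\Lambda$ with probability at least $1/2$.

\emph{Case 3: neither of these holds.} Let $\lambda_j$ be the maximum of $h_j((1-q)Z)$ over $Z\in\cT_{t_{ij}}$. By Lemma \ref{lem:sup},
\begin{equation}\label{eq:budget}
\sum_j\min\{\lambda_j,q^2\}\le C_3q .
\end{equation}
In particular, $H=\{j:\lambda_j>q^2\}$ has at most $C_3/q$ elements. Call $j$ \emph{light} if $\lambda_j\le q^{3/4}M_j$. By the Cauchy-Schwarz inequality on $H$, and by (\ref{eq:budget}) outside $H$,
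\begin{equation}\label{eq:light}
\sum_{j\text{ not light}}M_j\le\sigma\sqrt{|H|}+C_3q^{1/4}=o(1).
\end{equation}
The set $H$ contains no inlier with probability at least $(1-q)^{C_3/q}\ge e^{-2C_3}$. Conditionally on this, Markov's inequality shows that with probability at least $1/2$,
\begin{equation}\label{eq:I}
\sum_jI_j\lambda_j\le4C_3q^2,\qquad\sum_jI_jM_j\le4q .
\end{equation}
We condition on values $(I_j)$ that satisfy (\ref{eq:I}). We set $\eta=\sqrt q$ and estimate the terms of $\Phi(1-q,\pm\eta)-\Phi(1,0)$.

An inlier contributes at most
\[
\Lambda_j(D_j)-(1-q)\Lambda_j(Q_{\pm\eta}D_j)+\lambda_j\ \le\ 3qM_j+\lambda_j\mp(1-q)\sin\eta\;\Lambda_j(JD_j).
\]
The inliers thus contribute at most $(12+4C_3)q^2\mp B$ in total, where $B$ is determined by $(I_j)$. Since $h_j((1-q)Y_j)\le h_j(Y_j)$, an outlier contributes at most
\[
X_j^\pm=\xi_j^\pm+q\Lambda_j(Y_j),\qquad\xi_j^\pm=\phi_j((1-q)Q_{\pm\eta}Y_j)-\phi_j((1-q)Y_j).
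\]

We handle the outliers that are not light by symmetry. Let $V^\pm=\mp B+\sum\xi_j^\pm$, where the sum is over these outliers. Replacing each $Y_j$ by $Q_{-\eta}Y_j$ preserves the distribution and turns $V^+$ into $-V^-$. Hence $\PP(V^\pm\le0)\ge1/2$ for at least one sign, which we now fix. By Chebyshev's inequality, the sum of $\Lambda_j(Y_j)$ over the same indices exceeds $2C_1q$ with probability at most $1/4$. So with probability at least $1/4$, the inliers and these outliers together contribute at most $C_4q^2$, where $C_4=12+4C_3+2C_1$.

The light outliers are independent of that event. For them, $X_j^\pm$ is centered, and it differs from
\[
\Lambda_j(Y_j)-\Lambda_j(Q_{\pm\eta}Y_j)=-2\sin(\eta/2)\,\Lambda_j(Q_{\pm(\eta+\pi)/2}Y_j)
\]
by at most $(2q+q^{3/4})M_j$. For large $K$, Lemma \ref{lem:tail} therefore applies with $m_j=3\eta M_j$ and $\gamma=1/18$. By (\ref{eq:light}) and (\ref{eq:I}), these $m_j$ sum to at least $\eta$. Taking $\theta=18C_4q^{3/2}$, we find that the light outliers contribute at most $-C_4q^2$ with probability at least
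\[
c\exp(-324C_4^2q^3K)=cK^{-324C_4^2c_0^3}.
\]
We choose $c_0$ so that this equals $cK^{-1/4}$. Then $\Phi(1-q,\pm\eta)\le\Phi(1,0)$ holds for one of the signs with probability at least $c'K^{-1/4}$.

In all three cases $\PP(A_i)\ge K^{-1/2}$ for large $K$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,K_0>0$ with the following property. Let $K\ge K_0$, let $R_1,\dots,R_K$ be arbitrary, and let the common-lines follow (\ref{eq:model}) with
\[
p\le c_0(\log K/K)^{1/3}.
\]
For any non-random continuous convex losses $\phi_{ij}$ in (\ref{eq:general}), with probability at least $1-e^{-\sqrt K/2}$ there is $G\in\mathcal C$ with $G\ne G^*$ and $F(G)\le F(G^*)$.

On this event, $G^*$ is not the unique minimizer of $F+\Psi$ for any convex $\Psi:\cG\to(-\infty,\infty]$ that is invariant under in-plane rotations of the images.
\end{theorem}

\begin{proof}
We use Finner's inequality \cite{Finner}: if events $B_1,\dots,B_K$ are determined by independent random variables, and each variable affects at most two of the events, then $\PP(\bigcap_iB_i)\le\prod_i\PP(B_i)^{1/2}$. The detection of the pair $\{i,j\}$ affects only $A_i$ and $A_j$. By Lemma \ref{lem:vertex}, the probability that no $A_i$ occurs is at most $(1-K^{-1/2})^{K/2}\le e^{-\sqrt K/2}$. For the last statement, convexity and invariance give $\Psi\le\Psi(G^*)$ on $\mathcal C$.
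\end{proof}

The function $\Psi$ may encode the spectral norm constraint or the spectral norm regularization of \cite{WSW}. It may also restrict $G$ to the exact convex hull of the rank-$3$ matrices in $\cG$, or even to $\mathcal C$. The obstruction thus comes from the convexity of the loss, and a tighter relaxation of the feasible set does not remove it.

\section{Discussion}
\label{sec:disc}

Under uniform independent outliers, Corollary \ref{cor} and Theorem \ref{thm:lower} identify the lowest detection rate at which a convex self consistency error of the form (\ref{eq:general}) can recover the Gram matrix exactly. It is $(\log K/K)^{1/3}$, up to a constant, for every bounded density of viewing directions. For arbitrary orientations with $\|G^*\|\le\alpha K$ and fixed $\alpha<1$, the upper and lower bounds differ by a factor of order $(\log K)^{1/3}$, and we do not know whether this factor is needed. The failure of LUD at a constant detection rate is therefore not shared by all convex methods. Leaving the large residuals unsquared biases the solution towards the interior of $\cG$. Squaring them makes their contribution linear in $G$, so that the outliers cancel on average.

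The lower bound concerns exact recovery of $G^*$ by a loss chosen before the detections are seen. It does not address approximate recovery or subsequent rounding. Nor does it cover weights computed from the data, as in the iteratively reweighted procedure of \cite{WSW}, or relaxations whose losses involve higher representations of ${\bf SO}(3)$ \cite{NUG,SSWY}. The upper bounds are asymptotic, and we have neither optimized their constants nor tested the two programs numerically. Finally, detection errors in real images are dependent, as emphasized in \cite{WSW}. Theorem \ref{thm:upper}(b) allows arbitrary dependence in the small errors and in a small share of the gross errors, but the remaining outliers are independent. A guarantee derived from an image formation model would require further work.

\end{document}
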